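# Multiclass Calibration From No Regret to Logit Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalan, Stavropoulos, Talwar and Tankala showed that, for binary labels, calibration decision loss ($\mathsf{CDL}$) becomes tractable when decision makers compete only against a simple class of post-processings. They asked what happens with $k$ labels. We show that simplicity of the class no longer suffices. One of the simplest corrections in use, adding a fixed vector to the logits, already enforces full calibration.

- **No regret implies calibration.** Suppose that no agent with a bounded proper loss gains more than $\varepsilon$ from label smoothing followed by a logit bias. Then the predictor is within $\ell_1$ distance $O((\varepsilon\log(k/\varepsilon))^{1/4})$ of perfect calibration. The factor $\log k$ is optimal, even if all post-processings are allowed. For losses close to the log loss, biases alone give $O(\varepsilon^{1/4})$, with no dependence on $k$.
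- **Complexity characterization.** For $k\ge3$ and predictions away from the boundary, $\mathsf{CDL}$ relative to a class can be audited if and only if each of its members changes only a bounded number of predictions. For losses close to the log loss, auditing against biases takes $2^{\Omega(k)}$ samples.
- **An efficient notion.** For Lipschitz proper losses and linear post-processings, $\mathsf{CDL}$ can be audited in time $k^{O(1/\varepsilon^2)}$, and it vanishes only on perfectly calibrated predictors.

The main tool turns any smooth witness of miscalibration into a family of proper losses that profit, on average, from one random bias.

## 1 Introduction

A predictor for a problem with $k$ labels outputs a point $p$ of the simplex $\Delta_k$. Let $J$ be the joint distribution of $p$ and the label $y\in[k]$, and let $e_y$ be the indicator vector of $y$. The predictor is *perfectly calibrated* if $\mathbb E[e_y\mid p]=p$. An agent who best responds to such a predictor cannot gain by post-processing it [FV98]. Since this condition involves the whole vector $p$, it is demanding when $k$ is large. There are two standard ways to relax it.

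### 1.1 Multiclass Calibration From Indistinguishability

One can ask that the residual $e_y-p$ have small correlation with a family of weight functions [GKSZ22]. Lipschitz weights give smooth calibration, which captures the distance to calibration [BGHN23a]. Auditing either quantity takes exponentially many samples in $k$ [GHR24]. Smaller families give cheaper and weaker notions, such as decision calibration [ZKS+21], projected smooth calibration [GHR24], and calibration for a specified family of utilities [FHT26].

### 1.2 Multiclass Calibration From No Regret

One can instead bound the gain available from a class $\mathcal K$ of post-processings. When $\mathcal K$ is rich, a small gain forces calibration. This holds for all post-processings and all proper losses [FV98, HW24, FH26], and for all Lipschitz post-processings and the squared loss [BGHN23b]. In these results, $\mathcal K$ contains a map that corrects the miscalibration. When $\mathcal K$ consists of the constant maps, one obtains U-calibration, which does not imply calibration [KLST23].

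Gopalan, Stavropoulos, Talwar and Tankala [GSTT25] studied the classes in between, for $k=2$. For translation invariant $\mathcal K$, they showed that the VC dimension of the thresholds of $\mathcal K$ governs the sample complexity of $\mathsf{CDL}_{\mathcal K}$. They also related $\mathsf{CDL}_{\mathcal K}$ quadratically to a weight-restricted calibration error. They left the multiclass case open, asking in particular for efficient and meaningful versions of $\mathsf{CDL}$.

Their proofs use the order on $[0,1]$ and the decomposition of proper losses into V-shaped ones. Neither is available for $k\ge3$; see [KLST23] for the latter. Other recent work gives decision guarantees in the binary case [HWY25, GSTT26, BHNU26] or studies how to learn multiclass omnipredictors [HTY26, MO26].

**Our work.** We consider three questions.

1. **Relation to calibration.** How much calibration does no regret to a simple class enforce, and how does this depend on $k$?
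2. **Complexity characterization.** For which $\mathcal K$ can $\mathsf{CDL}_{\mathcal K}$ be audited?
3. **Efficient notions.** Which restrictions allow auditing in time polynomial in $k$?

The answer to the first question is our main result. A logit bias has $k-1$ parameters, whereas a predictor can be miscalibrated in unrelated ways on exponentially many parts of the simplex. A bias therefore cannot repair a typical miscalibration. We show that, for a suitable agent, it nevertheless yields a gain that is polynomial in the distance to calibration and nearly independent of $k$.

## 2 Overview of Our Results

All maps are Borel, and $\lesssim,\gtrsim$ hide absolute constants. We write $u$ for the uniform distribution on $[k]$ and $\Delta_k^\circ$ for the strictly positive predictions. For a positive vector $z$ and $h\in\mathbb R^k$, let $|z|=\sum_i z_i$ and $\|h\|_z^2=\sum_i h_i^2/z_i$. The derivative in direction $h$ is $\partial_h$.

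### 2.1 Definitions

**Proper loss functions.** Write $\ell(p,q)=\sum_y q_y\ell(p,y)$. The loss $\ell$ is *proper* if $\ell(q,q)\le\ell(p,q)$ for all $p,q$. Its *potential* $\varphi(q)=\ell(q,q)$ is then concave.

**Definition 2.1 (Loss families).**

- $\mathcal L^*$ consists of the proper losses with values in $[0,1]$.
- $\mathcal L_{\rm Lip}$ consists of the proper losses with $|\ell(p,y)-\ell(q,y)|\le\|p-q\|_1$.
- $\mathcal L_{\log}$ consists of the proper losses on $\Delta_k^\circ$ with a $C^2$ potential that are close to the log loss in value and curvature. That is, whenever $\sum_i h_i=0$,
$$\Big|\ell(p,y)-\log\tfrac1{p_y}\Big|\le\tfrac1{10}\Big(1+\log\tfrac1{p_y}\Big),\qquad \tfrac12\|h\|_p^2\le-\partial_h^2\varphi(p)\le\tfrac32\|h\|_p^2 .$$

**Post-processing functions.** For $b\in\mathbb R^k$ and $\gamma\in[0,1]$, the *logit bias* $\kappa_b$ and the *label smoothing* $S_\gamma$ are
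$$\kappa_b(p)_i=\frac{e^{b_i}p_i}{\sum_j e^{b_j}p_j},\qquad S_\gamma p=(1-\gamma)p+\gamma u .$$
Let $\mathcal B=\{\kappa_b\}$ and $\mathcal B^+=\{\kappa_b\circ S_\gamma\}$. Biases are the usual correction for a change of class priors [SLD02]. They are special cases of vector and matrix scaling [GPSW17].

Let $\mathrm{Lin}$ consist of the maps $p\mapsto Mp/\|Mp\|_1$, where $M$ is a nonnegative $k\times k$ matrix with column sums in $[1/8,1]$. Let $\mathrm{Lip}(\Lambda)$ consist of the $\Lambda$-Lipschitz maps in $\ell_1$, and $\mathcal K^*$ of all maps. Note that $\mathrm{Lin}\subseteq\mathrm{Lip}(16)$.

**Definition 2.2 (Calibration measures).** Following [HW24, GSTT25], let
$$\mathsf{CDL}_{\mathcal L,\mathcal K}(J)=\sup_{\ell\in\mathcal L,\ \kappa\in\mathcal K}\mathbb E\big[\ell(p,y)-\ell(\kappa(p),y)\big],\qquad \mathsf{CDL}_{\mathcal K}=\mathsf{CDL}_{\mathcal L^*,\mathcal K}.$$
The (lower) *distance to calibration* $\mathsf{dCE}(J)$ [BGHN23a] is the infimum of $\mathbb E\|p-q\|_1$ over triples $(p,q,y)$ such that $(p,y)\sim J$ and $(q,y)$ is perfectly calibrated. Finally, $\mathsf{ECE}(J)=\mathbb E\|\mathbb E[e_y\mid p]-p\|_1$.

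**Definition 2.3 (Auditing).** An $(\alpha,\beta)$-*auditor* for a version of $\mathsf{CDL}$ receives i.i.d. samples from $J$. With probability at least $2/3$, it rejects if $\mathsf{CDL}(J)>\alpha$ and accepts if $\mathsf{ECE}(J)\le\beta/2$.

### 2.2 Calibration Decision Loss and Distance to Calibration

**Theorem 2.4 (No regret to biases implies calibration).** *Let $k\ge2$ and $D=\mathsf{dCE}(J)>0$.*

1. *$\mathsf{CDL}_{\mathcal B^+}(J)\gtrsim D^4/\log(2k/D)$.*
2. *If every predicted probability is at least $m>0$, then $\mathsf{CDL}_{\mathcal B}(J)\gtrsim D^4/\log(2/(mD))$.*
3. *If the predictions are positive and the expected log loss is finite, then $\mathsf{CDL}_{\mathcal L_{\log},\mathcal B}(J)\gtrsim D^4$.*

Smoothing appears in the first part because a bias cannot change a zero probability. The factor $\log k$ is optimal: there are distributions with $D\ge1/6$ and $\mathsf{CDL}_{\mathcal K^*}\le2/\log_2k$ (Proposition 4.7). At constant distance from calibration, $\mathcal B^+$ thus guarantees the same order of regret as the class of all post-processings.

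The theorem has several immediate consequences.

- **Larger classes.** Small regret to $\mathcal B^+$ implies small regret to every Lipschitz post-processing, for every Lipschitz proper loss (see Theorem 2.7).
- **Proper omnipredictors.** Suppose $\kappa'\circ\kappa\in\mathcal K$ whenever $\kappa'\in\mathcal B^+$ and $\kappa\in\mathcal K$. If one $\hat\kappa\in\mathcal K$ is $\varepsilon$-optimal in $\mathcal K$ for all of $\mathcal L^*$, then $\hat\kappa(p)$ is within $O((\varepsilon\log(k/\varepsilon))^{1/4})$ of perfect calibration. For such classes, any analogue of the guarantee that [GSTT25] prove for Pool Adjacent Violators must achieve full calibration.
- **Multicalibration.** The theorem applies to $J$ conditioned on any subpopulation. If no agent benefits from smoothing and biasing the predictions on a group, then the predictor is close to fully calibrated on that group.

**Proof sketch.** The loss vector $\ell(p,\cdot)$ of a proper loss is a gradient field. A witness of miscalibration is an arbitrary vector field $g$, normalized so that $\sum_j p_jg_j(p)=0$. In general, no one loss represents $g$.

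We use $k$ potentials instead, integrating each $g_j$ along its own coordinate to obtain $\psi_j$. They satisfy
$$\sum_j p_j\,\partial_j\partial_y\psi_j=-g_y .$$
The operator $p_j\partial_j$ is the derivative with respect to the $j$-th logit. We draw a bias $b$ with independent Laplace coordinates and add a small multiple of $\sum_j\operatorname{sign}(b_j)\psi_j$ to the entropy. Integration by parts in $b$ then produces exactly the sum above. The curvatures of the $\psi_j$ add up to a constant times that of the entropy, so the perturbed potential stays concave and no factor of $k$ is lost.

### 2.3 Sample Complexity of Auditing

Let $k\ge3$ and $\rho>0$. Partition the labels into three sets $Y_1,Y_2,Y_3$, and let $Q$ be the set of predictions that give each of them mass at least $\rho$.

**Theorem 2.5 (Auditable classes).** *Let $d=\sup_{\kappa\in\mathcal K}\#\{p\in Q:\kappa(p)\ne p\}$, and consider distributions whose predictions lie in $Q$.*

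1. *If $d<\infty$, then $\mathsf{CDL}_{\mathcal K}$ has an $(\alpha,\alpha-\varepsilon)$-auditor using $O(dk/\varepsilon^2)$ samples, for all $0<\varepsilon\le\alpha\le1$.*
2. *If $d=\infty$, then $\mathsf{CDL}_{\mathcal K}$ has no $(\rho/8,0)$-auditor with finite sample complexity.*

With two labels, all monotone maps can be audited together [GSTT25]. With three, a single fixed change of temperature cannot be audited. The losses in this proof are discontinuous, but smooth losses still require exponentially many samples.

**Theorem 2.6 (Smooth losses).** *There is an absolute constant $\alpha>0$ such that any $(\alpha,0)$-auditor for $\mathsf{CDL}_{\mathcal L_{\log},\mathcal B}$, or for $\mathsf{CDL}_{\mathcal L_{\rm Lip},\mathrm{Lip}(3)}$, needs $2^{\Omega(k)}$ samples.*

### 2.4 Computationally Efficient Auditing

**Theorem 2.7 (Lipschitz losses).**

1. *If $\mathrm{Lin}\subseteq\mathcal K\subseteq\mathrm{Lip}(\Lambda)$, then*
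$$(\mathsf{dCE}(J)/k)^{16}\lesssim\mathsf{CDL}_{\mathcal L_{\rm Lip},\mathcal K}(J)\le(1+\Lambda)\,\mathsf{dCE}(J).$$
2. *For $0<\varepsilon\le\alpha\le1$, there is an $(\alpha,\alpha-\varepsilon)$-auditor for $\mathsf{CDL}_{\mathcal L_{\rm Lip},\mathrm{Lin}}$ with sample and time complexity $k^{O(1/\varepsilon^2)}$.*

Up to a constant rescaling, $\mathcal L_{\rm Lip}$ contains the Brier score and the kernel scores of all kernels bounded by $1$. It places no limit on an agent's number of actions. The class $\mathrm{Lin}$ contains all stochastic matrices and every $\kappa_b\circ S_\gamma$ with $\|b\|_\infty\le1$.

### Summary

For $k\ge3$ and small constant accuracy, the cost of auditing is as follows.

| Losses | Post-processings | Cost |
|---|---|---|
| all bounded | any class with $d=\infty$ | no finite sample |
| close to log loss | logit biases | $2^{\Omega(k)}$ samples |
| Lipschitz | Lipschitz | $2^{\Omega(k)}$ samples |
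| Lipschitz | linear | $\mathrm{poly}(k)$ time |

We do not determine the best exponent of $D$ in Theorem 2.4(1), which lies between $2$ and $4$. The exponents in Theorem 2.7 are not optimized.

## 3 Preliminaries

For a family $\mathcal W$ of weights $w:\Delta_k\to\mathbb R^k$, let
$$\mathsf{CE}_{\mathcal W}(J)=\sup_{w\in\mathcal W}\mathbb E\langle w(p),e_y-p\rangle .$$
The smooth calibration error $\mathsf{smCE}$ uses the weights whose coordinates are bounded by $1$ and are $1$-Lipschitz in $\ell_1$. For such a weight, $p\mapsto\langle w(p),e_y-p\rangle$ is $3$-Lipschitz.

If $\ell$ is proper, then $w_y(p)=\ell(p,y)-\ell(\kappa(p),y)$ satisfies $\langle w(p),p\rangle\le0$. Hence
$$\mathbb E[\ell(p,y)-\ell(\kappa(p),y)]\le\mathbb E\langle w(p),e_y-p\rangle. \tag{3.1}$$

The next lemma is the multiclass form of the duality in [BGHN23a].

**Lemma 3.1.** $\ \mathsf{smCE}(J)/3\le\mathsf{dCE}(J)\le2\,\mathsf{smCE}(J)$.

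*Proof.* The first inequality holds because $\langle w(q),e_y-q\rangle$ is $3$-Lipschitz in $q$ and has mean zero when $(q,y)$ is calibrated.

For the second, let the distance between $(p,y)$ and $(p',y')$ be $\|p-p'\|_1$ if $y=y'$, and $2$ otherwise. Up to an additive constant, every $1$-Lipschitz function for this metric is a weight allowed in $\mathsf{smCE}$. Let $p'$ have the law of $p$, and let $y'\sim p'$. Kantorovich duality gives a coupling with
$$\mathbb E\big[\|p-p'\|_1\mathbf 1_{B^c}\big]+2\Pr[B]\le\mathsf{smCE}(J),\qquad B=\{y\ne y'\}.$$
Define a signal that equals $p'$ on $B^c$ and a special symbol on $B$. Let $q$ be the conditional mean of $e_y$ given this signal, so that $(q,y)$ is calibrated. Since
$$\mathbb E[(e_{y'}-p')\mathbf 1_{B^c}\mid p']=-\mathbb E[(e_{y'}-p')\mathbf 1_B\mid p'],$$
we have $\mathbb E[\|q-p'\|_1\mathbf 1_{B^c}]\le2\Pr[B]$. Therefore $\mathbb E\|p-q\|_1\le\mathbb E[\|p-p'\|_1\mathbf 1_{B^c}]+4\Pr[B]\le2\,\mathsf{smCE}(J)$. ∎

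Our lower bounds use the birthday argument of [GHR24, GSTT25].

**Lemma 3.2.** *Fix distinct predictions $p^1,\dots,p^n$. Draw $y_i\sim p^i$ independently, and let $J_1$ be uniform on the pairs $(p^i,y_i)$. If $\mathsf{CDL}(J_1)>\alpha$ with probability at least $0.9$, then every $(\alpha,0)$-auditor needs $\Omega(\sqrt n)$ samples.*

*Proof.* Let $J_0$ be the calibrated distribution with the same predictions. The auditor accepts $J_0$ with probability at least $2/3$, and the random $J_1$ with probability at most $0.4$. Samples of size $t$ in the two experiments can be coupled to agree unless a prediction repeats. This happens with probability at most $t^2/n$. ∎

## 4 Relation to Weight-Restricted Calibration

### 4.1 The Quadratic Bound

Let $P=(0,\infty)^k$. We repeatedly use the Cauchy–Schwarz bound $\|h\|_1^2\le|z|\,\|h\|_z^2$.

**Definition 4.1 (Regular weights).** A $C^2$ function $f:P\to[-1,1]$ is *regular* if $f(cz)=f(z)$ for all $c>0$, and
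$$|\partial_hf(p)|\le\|h\|_1,\qquad|\partial_h^2f(p)|\le\|h\|_p^2\qquad\text{for all }p\in\Delta_k^\circ,\ h\in\mathbb R^k .$$
Such a function extends to a $1$-Lipschitz function on $\Delta_k$. A weight is regular if all its coordinates are. We write $\mathsf{CE}_{\rm reg}$ for the corresponding calibration error.

**Theorem 4.2.** *Let $\beta=\mathsf{CE}_{\rm reg}(J)>0$. Under the respective hypotheses of the three parts of Theorem 2.4,*
$$\mathsf{CDL}_{\mathcal B^+}(J)\gtrsim\frac{\beta^2}{\log(2k/\beta)},\qquad \mathsf{CDL}_{\mathcal B}(J)\gtrsim\frac{\beta^2}{\log(2/(m\beta))},\qquad \mathsf{CDL}_{\mathcal L_{\log},\mathcal B}(J)\gtrsim\beta^2 .$$

**Lemma 4.3 (Smoothing).** $\ \mathsf{smCE}(J)^2\le120\,\mathsf{CE}_{\rm reg}(J)$.

Lemmas 3.1 and 4.3 give $\beta\ge D^2/480$. The bounds in Theorem 4.2 increase with $\beta\in(0,2]$, so Theorem 2.4 follows. We prove Theorem 4.2 first.

### 4.2 From Weights to Proper Losses

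Fix a regular weight $w$. For $z\in P$, define
$$g_j(z)=w_j(z)-\sum_i\frac{z_i}{|z|}w_i(z),\qquad \psi_j(z)=\int_0^{z_j}g_j(z_1,\dots,z_{j-1},t,z_{j+1},\dots,z_k)\,dt .$$
Then $|g_j|\le2$ and $\sum_jz_jg_j(z)=0$. On the simplex, $g_y(p)=\langle w(p),e_y-p\rangle$.

**Lemma 4.4 (Potentials).** *Each $\psi_j$ is $C^2$ on $P$ and homogeneous of degree one. For $p\in\Delta_k^\circ$, $y\in[k]$ and $h\in\mathbb R^k$:*

- *(a) $\sum_jp_j\,\partial_j\partial_y\psi_j(p)=-g_y(p)$, and each summand lies in $[-6,6]$.*
- *(b) $\sum_j|\partial_h^2\psi_j(p)|\le30\|h\|_p^2$.*
- *(c) $\sum_j|\partial_y\psi_j(p)|\le2+6\log(1/p_y)$.*

*Proof.* Fix $j$ and put $s=|z|-z_j$. Write $g_j=\sum_{i\ne j}z_if_i$, where $f_i=(w_j-w_i)/|z|$. By homogeneity,
$$|\partial_hw_i(z)|\le\|h\|_1/|z|,\qquad|\partial_h^2w_i(z)|\le\|h\|_z^2/|z| .$$
The product rule gives
$$|f_i|\le\frac2{|z|},\qquad|\partial_hf_i|\le\frac{4\|h\|_1}{|z|^2},\qquad|\partial_h^2f_i|\le\frac{2\|h\|_z^2}{|z|^2}+\frac{8\|h\|_1^2}{|z|^3}\le\frac{10\|h\|_z^2}{|z|^2}.$$
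Thus, for every $h$,
$$|\partial_hg_j(z)|\le6\|h\|_1/|z| . \tag{4.1}$$
If $h_j=0$, then $\|h\|_1^2\le s\|h\|_z^2$, and so
$$|\partial_h^2g_j(z)|\le2\sum_{i\ne j}|h_i||\partial_hf_i|+\sum_{i\ne j}z_i|\partial_h^2f_i|\le\frac{18s}{|z|^2}\|h\|_z^2 . \tag{4.2}$$
These bounds stay finite as $z_j\downarrow0$, locally uniformly in the other coordinates. We may therefore differentiate twice under the integral, and $\psi_j$ is $C^2$. Homogeneity follows by rescaling $t$.

(a) Since $\partial_j\psi_j=g_j$, the sum equals $\sum_jp_j\partial_yg_j(p)$. Differentiating $\sum_jz_jg_j(z)=0$ with respect to $z_y$ shows that this is $-g_y(p)$. The summands are bounded by (4.1).

(b) Write $h=h'+h_je_j$ with $h'_j=0$. The norm $\|h'\|_z$ does not depend on $z_j$. By (4.2), with $s=1-p_j$,
$$|\partial_{h'}^2\psi_j(p)|\le18\|h\|_p^2\int_0^{p_j}\frac{s\,dt}{(s+t)^2}=18\,p_j\|h\|_p^2 .$$
The remaining terms of $\partial_h^2\psi_j$ are $2h_j\partial_{h'}g_j+h_j^2\partial_jg_j$. By (4.1), they total at most $12|h_j|\|h\|_1$ in absolute value. Summing over $j$ gives $18\|h\|_p^2+12\|h\|_1^2\le30\|h\|_p^2$.

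(c) The term $j=y$ is $|g_y|\le2$. For $j\ne y$, integrating (4.1) gives $|\partial_y\psi_j(p)|\le6\log\frac1{1-p_j}$. Finally, $\prod_{j\ne y}(1-p_j)\ge1-\sum_{j\ne y}p_j=p_y$. ∎

For $\sigma\in\{\pm1\}^k$, define
$$\varphi_\sigma(z)=\sum_iz_i\log\frac{|z|}{z_i}+\frac1{60}\sum_j\sigma_j\psi_j(z),$$
$$\ell_\sigma(p,y)=\partial_y\varphi_\sigma(p)=\log\frac1{p_y}+\frac1{60}\sum_j\sigma_j\partial_y\psi_j(p).$$
At $p\in\Delta_k^\circ$, the entropy term has second derivative $-\|h\|_p^2+(\sum_ih_i)^2$. By (b), $-\partial_h^2\varphi_\sigma(p)$ lies between $\frac12\|h\|_p^2$ and $\frac32\|h\|_p^2$ when $\sum_ih_i=0$. Euler's identity and concavity give
$$\ell_\sigma(p,q)=\varphi_\sigma(p)+\langle\nabla\varphi_\sigma(p),q-p\rangle\ge\varphi_\sigma(q)=\ell_\sigma(q,q).$$
So $\ell_\sigma$ is proper, and (c) shows that $\ell_\sigma\in\mathcal L_{\log}$.

We also have $|\partial_h^2\varphi_\sigma(p)|\le\frac32\|h\|_p^2$ for every $h\in\mathbb R^k$. The Hessian is symmetric, so
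$$|\partial_h\ell_\sigma(p,y)|\le\tfrac32\|e_y\|_p\|h\|_p\le\frac{3\|h\|_1}{2\min_ip_i}. \tag{4.3}$$

### 4.3 A Random Bias

Fix $\delta\in(0,1/2]$. Let $b_1,\dots,b_k$ be independent with density $e^{-|t|/\delta}/(2\delta)$, and let $\sigma_j=\operatorname{sign}(b_j)$. The law of $b$ does not depend on the witness $w$. The next proof uses the Laplace version of Stein's integration by parts [Ste81].

**Lemma 4.5 (Random bias).** *For every $p\in\Delta_k^\circ$ and $y\in[k]$,*
$$\mathbb E_b\big[\ell_\sigma(p,y)-\ell_\sigma(\kappa_b(p),y)\big]\ge\frac\delta{60}\,g_y(p)-2\delta^2 .$$

*Proof.* Let $z_i=e^{b_i}p_i$ and $q=\kappa_b(p)=z/|z|$. By homogeneity, $F_j(b):=\partial_y\psi_j(q)=\partial_y\psi_j(z)$ satisfies
$$\frac{\partial F_j}{\partial b_j}=z_j\,\partial_j\partial_y\psi_j(z)=q_j\,\partial_j\partial_y\psi_j(q).$$
This derivative is bounded by Lemma 4.4(a). The function $F_j$ is integrable by Lemma 4.4(c), since $\log(1/q_y)\le\log(1/p_y)+2\|b\|_\infty$. Integration by parts in $b_j$ gives $\mathbb E[\sigma_jF_j]=\delta\,\mathbb E[\partial F_j/\partial b_j]$. Summing over $j$ and applying Lemma 4.4(a),
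$$\mathbb E\sum_j\sigma_j\partial_y\psi_j(q)=-\delta\,\mathbb E\,g_y(q).$$
At the unperturbed point $p$, the corresponding sum has mean zero. We obtain the identity
$$\mathbb E_b[\ell_\sigma(p,y)-\ell_\sigma(q,y)]=\mathbb E\log\frac{q_y}{p_y}+\frac\delta{60}\,\mathbb E\,g_y(q).$$

By Jensen's inequality, the first term is
$$-\mathbb E\log|z|\ge-\log\mathbb Ee^{b_1}=\log(1-\delta^2)\ge-\tfrac43\delta^2 .$$
For the second term, $\|q-p\|_1\le2\|z-p\|_1$, and
$$\mathbb E\|z-p\|_1=\mathbb E|e^{b_1}-1|=\frac{\delta}{1-\delta^2}\le\tfrac43\delta .$$
As $g_y$ is $3$-Lipschitz on the simplex, $\mathbb E\,g_y(q)\ge g_y(p)-8\delta$. The lemma follows because $\frac43+\frac8{60}\le2$. ∎

To make the losses bounded, we smooth both the prediction and the label. Set $\gamma=\delta^2/14$. We treat two cases together:

- For general predictions, let $p'=S_\gamma p$ and $m=\gamma/k$.
- For predictions with all coordinates at least $m$, let $p'=p$.

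In both cases $\min_ip'_i\ge m$. Define
$$\eta=\gamma^2m/k,\qquad L=\log(k/\eta),\qquad\tilde\ell_\sigma(p,y)=\ell_\sigma(S_\eta p,\ S_\eta e_y).$$

**Lemma 4.6 (Bounded losses).** *The loss $\tilde\ell_\sigma$ is proper on $\Delta_k$, takes values in $[-2L,2L]$, and is $(2k/\eta)$-Lipschitz. Moreover,*
$$\mathbb E_b\big[\tilde\ell_\sigma(p,y)-\tilde\ell_\sigma(\kappa_b(p'),y)\big]\ge\frac\delta{60}\,g_y(p)-3\delta^2 .$$

*Proof.* Properness follows from $\tilde\ell_\sigma(p,q)=\ell_\sigma(S_\eta p,S_\eta q)$. All coordinates of $S_\eta p$ are at least $\eta/k$, so Lemma 4.4(c) and (4.3) give the range and the Lipschitz constant. With $x=\gamma m/k$, we also have $\eta L\le2\gamma x\log(1/x)\le\gamma$.

In both cases $(S_\eta p)_y\le p_y+\eta/k\le p'_y/(1-\gamma)$. Averaging $\ell_\sigma$ over $\sigma$ gives the log loss, so
$$\mathbb E_b\,\tilde\ell_\sigma(p,y)\ge(1-\eta)\log\frac1{(S_\eta p)_y}\ge\log\frac1{p'_y}-3\gamma=\mathbb E_b\,\ell_\sigma(p',y)-3\gamma .$$

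Next let $q=\kappa_b(p')$. Replacing the label $S_\eta e_y$ by $y$ changes the loss by at most $4\eta L$. By (4.3), replacing the prediction $S_\eta q$ by $q$ changes it by at most $3\eta/\min_iq_i$. For each $i$,
$$\mathbb E\frac1{q_i}=\frac1{p'_i}\sum_jp'_j\,\mathbb Ee^{b_j-b_i}\le\frac1{m(1-\delta^2)^2}\le\frac2m .$$
Hence $\mathbb E_b|\tilde\ell_\sigma(q,y)-\ell_\sigma(q,y)|\le4\gamma+6\eta k/m\le10\gamma$.

Now apply Lemma 4.5 at $p'$, and use $|g_y(p')-g_y(p)|\le6\gamma$. The additional errors total at most $14\gamma=\delta^2$. ∎

*Proof of Theorem 4.2.* Choose a regular $w$ with $\mathbb E_J\,g_y(p)\ge\beta/2$, and set $\delta=\beta/720$. Then $\frac\delta{60}\mathbb E_J\,g_y(p)\ge6\delta^2$.

For the third bound, average Lemma 4.5 over $J$. The expected log loss is finite, so Lemma 4.4(c) allows us to exchange the two expectations. For some $b$, the map $\kappa_b$ therefore improves $\ell_\sigma\in\mathcal L_{\log}$ by at least $4\delta^2$.

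For the other two bounds, Lemma 4.6 similarly gives a $b$ with improvement at least $3\delta^2$ for $\tilde\ell_\sigma$. The loss $(\tilde\ell_\sigma+2L)/(4L)$ belongs to $\mathcal L^*$ and improves by at least $3\delta^2/(4L)$. In the first case $L\lesssim\log(2k/\beta)$. In the second, $m\le1/k$ gives $L\lesssim\log(2/(m\beta))$. ∎

### 4.4 Smoothing Lipschitz Weights

We need a smoothing whose bounds do not depend on the dimension. The following is due to Lasry and Lions [LL86]. If $F:\mathbb R^k\to\mathbb R$ is bounded and $2$-Lipschitz in $\ell_2$, and $\tau>0$, then
$$G(x)=\sup_{x'}\inf_{x''}\Big(F(x'')+\frac{\|x'-x''\|_2^2}{2\tau}-\frac{\|x-x'\|_2^2}{\tau}\Big)$$
has a $(2/\tau)$-Lipschitz gradient. Also $|G-F|\le2\tau$, since the infimum lowers $F$ by at most $2\tau$ and the supremum raises the result by at most $\tau$.

*Proof of Lemma 4.3.* Let $f:\Delta_k\to[-1,1]$ be $1$-Lipschitz in $\ell_1$, and let $\tau\in(0,1]$. On the unit sphere put $F(x)=f(x_1^2,\dots,x_k^2)$. This function is $2$-Lipschitz in $\ell_2$ by Cauchy–Schwarz. Extend it to $\mathbb R^k$ by $\min_{\|x'\|_2=1}(F(x')+2\|x-x'\|_2)$, truncated to $[-1,1]$.

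Form $G$ as above and convolve it with a sufficiently narrow isotropic Gaussian. The result, still called $G$, is smooth, with $|G-F|\le3\tau$ and $\|\nabla^2G\|_{\rm op}\le2/\tau$. Each step preserves evenness in every coordinate. Thus $\partial_iG$ vanishes when $x_i=0$, and
$$|\partial_iG(x)|\le2|x_i|/\tau .$$

Let $\tilde f(z)=G(\sqrt{z_1},\dots,\sqrt{z_k})$. With $x_i=\sqrt{p_i}$ and $v_i=h_i/(2x_i)$,
$$|\partial_h\tilde f(p)|=|\langle\nabla G,v\rangle|\le\frac{\|h\|_1}\tau,\qquad|\partial_h^2\tilde f(p)|=\Big|v^\top\nabla^2G\,v-\sum_i\frac{h_i^2\,\partial_iG}{4x_i^3}\Big|\le\frac{\|h\|_p^2}\tau .$$

Now let $r(z)=\tilde f(z/|z|)$. Write $a=\sum_ih_i$ and $h^\circ=h-ap$. The normalization of $p+th$ is $p+\frac t{1+ta}h^\circ$, so at $p\in\Delta_k^\circ$,
$$\partial_hr=\partial_{h^\circ}\tilde f,\qquad\partial_h^2r=\partial_{h^\circ}^2\tilde f-2a\,\partial_{h^\circ}\tilde f .$$
We have $\|h^\circ\|_1\le2\|h\|_1$ and $\|h^\circ\|_p\le\|h\|_p$. Hence $|\partial_hr|\le2\|h\|_1/\tau$ and $|\partial_h^2r|\le5\|h\|_p^2/\tau$. Since $|r|\le4$, the function $\tau r/5$ is regular. On the simplex, $|r-f|\le3\tau$.

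Apply this to each coordinate of a Lipschitz weight with correlation $\alpha\in(0,2]$. We obtain $\mathsf{CE}_{\rm reg}(J)\ge\frac\tau5(\alpha-6\tau)$. Taking $\tau=\alpha/12$ proves the lemma. ∎

### 4.5 Tightness

**Proposition 4.7.** *If $k=2^T$ with $T\ge1$, there is a distribution $J$ with $\mathsf{dCE}(J)\ge1/6$ and $\mathsf{CDL}_{\mathcal K^*}(J)\le2/T$.*

*Proof.* We use the standard dyadic martingale in the simplex. Identify the labels with the leaves of a complete binary tree. For a node $I$, let $p_I$ be uniform on the leaves below it, and let $I_0,I_1$ be its children. Choose a uniform depth in $\{0,\dots,T-1\}$ and a uniform node $I$ at that depth. Predict $p_I$, and draw $y\sim p_{I_0}$.

Distinct predictions are at distance at least $1$. Set $w_j(p_I)$ to $1/2$ for $j$ below $I_0$, to $-1/2$ for $j$ below $I_1$, and to $0$ otherwise. Each $w_j$ extends to a $1$-Lipschitz function bounded by $1$. Thus $\mathsf{smCE}(J)\ge1/2$, and Lemma 3.1 gives the first claim.

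Let $\ell\in\mathcal L^*$ have potential $\varphi$. At $p_I$, any post-processing gains at most $\ell(p_I,p_{I_0})-\varphi(p_{I_0})$. Adding the nonnegative quantity $\ell(p_I,p_{I_1})-\varphi(p_{I_1})$ bounds the gain by
$$2\varphi(p_I)-\varphi(p_{I_0})-\varphi(p_{I_1}).$$
Let $V_t\in[0,1]$ be the mean of $\varphi$ at depth $t$. The expectation of this bound telescopes to $2(V_0-V_T)/T\le2/T$. ∎

The exponent $2$ in the first bound of Theorem 4.2 is also optimal. Take the binary example of [HW24, GSTT25], with $p$ uniform on $[0,1-\varepsilon]$ and $y\sim\mathrm{Ber}(p+\varepsilon)$. It has $\mathsf{CDL}_{\mathcal K^*}\lesssim\varepsilon^2$, while a constant weight gives $\mathsf{CE}_{\rm reg}\ge\varepsilon$.

**Remark 4.8 (Translations are insufficient).** The binary theory uses translations of the probability. These do not suffice for $k=3$. Let $p$ be uniform on a small disc around $u$. Let $\mathbb E[e_y\mid p]=p+R(p-u)$, where $R$ is a quarter turn in the plane of the simplex.

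Suppose $\kappa(p)=ap+c$, with scalar $a>0$, maps the disc into the simplex. For $\ell\in\mathcal L^*$, the quantity $\langle\ell(\kappa(p),\cdot),R(p-u)\rangle$ is almost everywhere the angular derivative of the Lipschitz function $a^{-1}\varphi\circ\kappa$. Its mean is zero, and the same holds with the identity in place of $\kappa$. By (3.1), no agent gains from $\kappa$, although the predictor is miscalibrated.

## 5 Sample Complexity of Auditing

### 5.1 All Bounded Proper Losses

*Proof of Theorem 2.5, upper bound.* The weight in (3.1) has entries in $[-1,1]$ and vanishes at all but $d$ points of $Q$. Therefore
$$\mathsf{CDL}_{\mathcal K}(J)\le T(J):=\sup_{A\subseteq Q,\ \#A\le d}\ \sum_{a\in A}\big\|\mathbb E[\mathbf 1[p=a](e_y-a)]\big\|_1\le\mathsf{ECE}(J).$$
The subsets of $Q\times[k]$ with at most $dk$ elements form a class of VC dimension at most $dk$. With $O(dk/\varepsilon^2)$ samples, all their probabilities are estimated to within $\varepsilon/8$, with probability at least $2/3$. The empirical value of $T$ is then within $\varepsilon/2$ of $T(J)$. Reject if it exceeds $\alpha-\varepsilon/2$. ∎

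*Proof of Theorem 2.5, lower bound.* Fix a large $n$. Choose $\kappa\in\mathcal K$ and a sufficiently large finite subset of $Q$ on which $\kappa(p)\ne p$. We pass to a subset three times.

1. By the pigeonhole principle, we may assume that the set has $\ell_1$ diameter at most $\rho/8$.
2. Join $p$ to $\kappa(p)$ when both belong to the set. Every subgraph has at most as many edges as vertices, so the graph is $3$-colorable. Keeping the largest color class ensures that $\kappa$ maps every point outside the set.
3. Project to the plane by $\pi(p)=(p(Y_1),p(Y_2))$. A large enough multiset in the plane has either $n$ points on a line or a large subset in general position. In the latter case, the Erdős–Szekeres theorem [ES35] gives $n$ points in convex position.

Call the resulting predictions $p^1,\dots,p^n$. Each $\pi(p^i)$ lies on a supporting line of the projected set. Hence there are vectors $a_i\in\mathbb R^k$, constant on each of $Y_1,Y_2,Y_3$, such that
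$$\|a_i\|_\infty=1,\qquad\langle a_i,p^i\rangle=0,\qquad\langle a_i,p^j\rangle\le0\ \text{ for all }j .$$

Consider an agent with actions $0,a_1,\dots,a_n$, where action $a$ incurs loss $(1-a(y))/2$. Any selection of best responses defines a loss in $\mathcal L^*$. Fix the selection outside $\{p^1,\dots,p^n\}$, and let $c_i$ be the action selected at $\kappa(p^i)$. The diameter bound gives $\langle c_i,p^i\rangle\ge-\rho/8$.

Draw the labels $y_i$ as in Lemma 3.2. At $p^i$, both $0$ and $a_i$ are best responses. Select $a_i$ exactly when $a_i(y_i)<0$. Under $J_1$, the gain from $\kappa$ is
$$\frac1{2n}\sum_{i=1}^n\Big(c_i(y_i)+\max\{0,-a_i(y_i)\}\Big).$$
The summands are bounded and independent. Since $a_i(y_i)$ has mean zero,
$$\mathbb E\max\{0,-a_i(y_i)\}=\tfrac12\,\mathbb E|a_i(y_i)|\ge\rho/2 .$$
The expected gain is thus at least $3\rho/16$. For large $n$, Hoeffding's inequality shows that it exceeds $\rho/8$ with probability at least $0.9$. By Lemma 3.2, an auditor needs $\Omega(\sqrt n)$ samples, and $n$ was arbitrary. ∎

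**Remark 5.1.** Ties are not needed if $\kappa$ moves every point of an open subset of $Q$. Choose the points $\pi(p^i)$ on a circle, so that $\langle a_i,p^j\rangle<0$ for $j\ne i$. A small generic perturbation of each $a_i$, preserving $\langle a_i,p^i\rangle=0$, removes all ties at the points $\kappa(p^j)$. Adding a still smaller constant of the appropriate sign to $a_i$ makes the chosen action at $p^i$ its unique best response.

### 5.2 Smooth Losses

*Proof of Theorem 2.6.* Let $k\ge3$. Take $2^{\Omega(k)}$ vectors $c\in\{\pm1\}^{\lfloor k/2\rfloor}$ at pairwise relative Hamming distance at least $1/4$. Let $x=(c,-c)$, padded with a zero if $k$ is odd, and put $p^x=u+x/(2k)$. These predictions are at pairwise distance at least $1/6$. Fix arbitrary labels $y_x$, and let $J_1$ be uniform on the pairs $(p^x,y_x)$. By Lemma 3.2, it suffices to bound both measures below by a constant on $J_1$.

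The weight $w_j(p^x)=\mathbf 1[y_x=j]/6$ extends to a weight allowed in $\mathsf{smCE}$. Hence $\mathsf{smCE}(J_1)\ge\frac16(1-\frac3{2k})\ge\frac1{12}$. Lemma 3.1 and Theorem 2.4(3) give $\mathsf{CDL}_{\mathcal L_{\log},\mathcal B}(J_1)\gtrsim1$.

For the second measure, take $Y\subset[k]$ of size $\lfloor k/2\rfloor$, and let $\ell(p,y)=(p(Y)-\mathbf 1[y\in Y])^2$. This loss belongs to $\mathcal L_{\rm Lip}$ and is at least $1/36$ on the support of $J_1$. Within distance $1/12$ of $p^x$, define
$$\kappa(p)=p+\big(\tfrac1{12}-\|p-p^x\|_1\big)(e_{y_x}-p),$$
and let $\kappa$ be the identity elsewhere. This map is $3$-Lipschitz. It multiplies the loss on $J_1$ by $(11/12)^2$. ∎

## 6 Computationally Efficient Auditing

*Proof of Theorem 2.7(1).* The function $\ell(q,y)-\ell(\kappa(q),y)$ is $(1+\Lambda)$-Lipschitz in $q$, and its mean is nonpositive when $(q,y)$ is calibrated. This gives the upper bound.

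For the lower bound, assume $\mathsf{dCE}(J)>0$ and choose $\beta,w$ as in the proof of Theorem 4.2. Apply the first case of Lemma 4.6 with $\delta=c\beta/k$, for a small absolute constant $c$. The expected gain is at least $3\delta^2$.

The event $\|b\|_\infty>1$ contributes at most $4Lke^{-1/\delta}$ to this expectation. This is at most $\delta^2$, because $k\le1/\delta$, $L\lesssim\log(1/\delta)$ and $\delta\le c$. So some $\kappa_b\circ S_\gamma\in\mathrm{Lin}$ gains at least $2\delta^2$.

Divide the loss by $2k/\eta\lesssim k^3/\delta^6$ to make it $1$-Lipschitz. The remaining gain is
$$\gtrsim\delta^8/k^3\gtrsim\mathsf{dCE}(J)^{16}/k^{11}.\qquad∎$$

The auditor checks a form of low-degree calibration, in the spirit of [GKSZ22, GHR24]. This suffices because a Lipschitz *proper* loss can be evaluated from a few labels sampled from the prediction. The proof uses a replace-one stability argument [BE02].

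**Lemma 6.1.** *Let $\ell\in\mathcal L_{\rm Lip}$, and let $\hat p$ be the empirical distribution of $n$ independent draws from $p$. Then $|\mathbb E\,\ell(\hat p,y)-\ell(p,y)|\le6/\sqrt n$ for every $y$.*

*Proof.* Fix $y$, and write $q^t=(1-t)q+te_y$ for $t\in[0,1]$. First,
$$0\le\varphi(p^t)-\mathbb E\,\varphi(\hat p^{\,t})\le2/n. \tag{6.1}$$
The left inequality is Jensen's. For the right one, let $Z_1$ be the first draw and $Z'$ a fresh draw. By properness, the difference is at most
$$\mathbb E\big[\ell(\hat p^{\,t},p^t)-\ell(\hat p^{\,t},\hat p^{\,t})\big]=(1-t)\,\mathbb E\big[\ell(\hat p^{\,t},Z')-\ell(\hat p^{\,t},Z_1)\big].$$
Exchanging $Z_1$ and $Z'$ preserves the joint law and moves $\hat p^{\,t}$ by at most $2/n$. This proves (6.1).

Second, for every $q$,
$$0\le(1-t)\varphi(q)+t\,\ell(q,y)-\varphi(q^t)\le4t^2. \tag{6.2}$$
The middle expression is $\ell(q,q^t)-\ell(q^t,q^t)\ge0$. Adding the nonnegative quantity $\ell(q^t,q)-\ell(q,q)$ to it gives
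$$\langle\ell(q,\cdot)-\ell(q^t,\cdot),\,q^t-q\rangle\le\|q^t-q\|_1^2\le4t^2 .$$

Apply (6.2) to $p$ and to $\hat p$, and apply (6.1) at $t$ and at $0$. This yields $t\,|\mathbb E\,\ell(\hat p,y)-\ell(p,y)|\le2/n+4t^2$. Take $t=1/\sqrt n$. ∎

*Proof of Theorem 2.7(2).* Let $n=\lceil(56/\varepsilon)^2\rceil$ and $N=16n$. Given $(p,y)\sim J$, draw $Z=(Z_1,\dots,Z_N)$ and $\tilde y$ independently from $p$. Define
$$T_N(J)=\sum_{z\in[k]^N}\big\|\mathbb E[\mathbf 1[Z=z](e_y-p)]\big\|_1 .$$
Conditioning on $p$ shows that $T_N(J)\le\mathsf{ECE}(J)$. Also, $T_N(J)$ is the $\ell_1$ distance between the laws of $(Z,y)$ and $(Z,\tilde y)$. Empirical frequencies from $O(k^{N+1}/\varepsilon^2)$ samples therefore estimate it to within $\varepsilon/8$, with probability at least $2/3$. We claim that
$$\mathsf{CDL}_{\mathcal L_{\rm Lip},\mathrm{Lin}}(J)\le2\,T_N(J)+\varepsilon/2. \tag{6.3}$$
Given the claim, the auditor rejects when its estimate exceeds $\alpha/2-3\varepsilon/8$.

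To prove (6.3), fix $\ell\in\mathcal L_{\rm Lip}$ and $\kappa(p)=Mp/\|Mp\|_1$. From each $Z_j$, output label $i$ with probability $M_{i,Z_j}$, and output nothing with the remaining probability. Each trial succeeds with probability at least $1/8$. The successful outputs are independent draws from $\kappa(p)$. By a Chernoff bound, fewer than $n$ trials succeed with probability at most $e^{-n/4}\le1/\sqrt n$.

Let $\hat q$ be the empirical distribution of the first $n$ outputs, or $u$ if there are too few. Let $\hat p$ be the empirical distribution of $Z_1,\dots,Z_n$, and put
$$G_y(Z)=\mathbb E[\ell(\hat p,y)-\ell(\hat q,y)\mid Z].$$
The function $G$ does not depend on $p$, and $|G_y|\le2$. By Lemma 6.1, for every $p$ and every fixed $y$,
$$\big|\mathbb E[G_y(Z)\mid p]-\big(\ell(p,y)-\ell(\kappa(p),y)\big)\big|\le14/\sqrt n .$$
By (3.1), the gain from $\kappa$ is at most
$$\mathbb E\langle G(Z),e_y-p\rangle+28/\sqrt n\le2\,T_N(J)+\varepsilon/2 .\qquad∎$$
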